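# Model-Robust G-Computation for Hybrid Control Studies with Bounded Risk and Optimal Efficiency Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid control study supplements a randomized trial with external controls, who may or may not resemble the trial's own controls. Zhang, Han and Zhang (2026) proved that g-computation with adaptive lasso selection of source-by-covariate interactions is asymptotically normal at each fixed distribution, even under a wrong outcome model. They asked whether it then improves on the trial-only analysis, and what can be gained from interactions that are small but not zero. We show that their estimator can be arbitrarily less efficient than the trial-only estimator. We then construct an estimator whose asymptotic mean squared error never exceeds $1+\epsilon$ times the trial-only efficiency bound, at whatever rates the interactions drift with the sample size. For every $\epsilon$ and every pattern of null interactions, it attains the largest gain that this constraint permits. As $\epsilon\to0$, that gain is asymptotic to $\rho\pi^{-1}\{2\epsilon\log(1/\epsilon)\}^{1/2}$, where $\rho^2$ is the gain of an efficient oracle. We also find the best gain, with its exact constant as $\epsilon\to0$, when an unknown subset of the interactions is small and the rest are arbitrary. Neither exchangeability nor a correct outcome model is assumed.

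## 1 Introduction

Randomization identifies a treatment effect without modeling assumptions, but a small trial may estimate that effect imprecisely. External controls can reduce the variance. They can also add bias, and a bias comparable to the standard error cannot be detected reliably. A borrowing method should therefore be judged both by what it gains when the two control groups are similar and by what it can lose when they are not.

One group of methods selects the features that the two sources share (Zhai and Han, 2022; Hu et al., 2022; Gao et al., 2025). The g-computation method with variable selection (GC-VS) of Zhang, Han and Zhang (2026) applies the adaptive lasso to the interactions between data source and covariates in a working outcome model. Their Proposition 1 gives asymptotic normality under misspecification. Their Proposition 2 shows that, under correct models, GC-VS is at least as efficient as trial-only g-computation (GC-RCT). They leave open the comparison under misspecification and the treatment of interactions that shrink with the sample size. Oracle results of this kind concern a fixed distribution, and they come with unbounded normalized risk nearby (Leeb and Pötscher, 2008).

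A second group of methods limits the worst-case risk. Building on Hodges and Lehmann (1952) and Efron and Morris (1971), Bickel (1983, 1984) minimized the risk in one known submodel subject to a bound on the risk outside it. Armstrong, Kline and Sun (2025) adapt to an unknown bound on the bias of a restricted estimator. Yao and Yin (2026) extend that approach to external controls with functional discrepancies from a known structural model. The optimal rules in the last two papers are computed numerically.

In this article, we extend the theory of GC-VS to a method with bounded risk (GC-BR), indexed by a tolerance $\epsilon$. A single estimator attains Bickel's optimal trade-off at all patterns of null interactions simultaneously, under any misspecification. At $\epsilon=\infty$ it is asymptotically normal and at least as efficient as both GC-VS and GC-RCT. We evaluate the trade-off sharply as $\epsilon\to0$. We then drop the requirement that each interaction be either zero or bounded away from zero. Not knowing which interactions are small then has a price, which we determine in the same limit.

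Section 2 presents the method and its theory, Section 3 gives numerical illustrations, and Section 4 discusses limitations. Regularity conditions and proofs are collected in Appendix A.

## 2 Methodology

### 2.1 Basic Notations

We observe $n$ independent copies of $O=(Z,X,A,Y)$. Here $Z$ indicates trial membership, $X$ is a covariate vector, $A$ indicates experimental treatment, and $Y$ is the outcome. The design is $\Pr(A=1\mid Z,X)=pZ$ with $p\in(0,1)$ known. Put $p_1=p$, $p_0=1-p$ and $\tau=\Pr(Z=1)$. Let
$$m_a(X)=E(Y\mid Z=1,A=a,X),\qquad \mu_a=E\{m_a(X)\mid Z=1\}.$$
The target is $\delta=g(\mu_1)-g(\mu_0)$, where $g$ is, for example, the identity, log or logit function.

Let $D=(1,X')'\in\mathbb R^J$, and let $h$ be the inverse of a canonical link. The working model for the control mean is $h\{D'\beta+(1-Z)D'\gamma\}$. Whether or not it is correct, define $\beta_0$, $\beta_1$ and the interaction vector $\gamma$ by
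$$E[D\{Y-h(D'\beta_z)\}\mid A=0,Z=z]=0,\qquad \gamma=\beta_0-\beta_1 .$$
The null pattern of the distribution $P$ is $\mathcal N=\{j:\gamma_j=0\}$.

Write $Y_a=m_a(X)+I(A=a)\{Y-m_a(X)\}/p_a$ and $H_z=E\{\dot h(D'\beta_z)DD'\mid Z=z\}$, and define
$$\xi_\delta=\frac Z\tau\{\dot g(\mu_1)(Y_1-\mu_1)-\dot g(\mu_0)(Y_0-\mu_0)\},$$
$$\xi_\gamma=\frac{1-Z}{1-\tau}H_0^{-1}D\{Y-h(D'\beta_0)\}-\frac Z\tau H_1^{-1}D\{Y_0-h(D'\beta_1)\}.$$
Then $V=\operatorname{var}(\xi_\delta)$ is the trial-only efficiency bound (Tsiatis et al., 2008). For $S\subset\{1,\dots,J\}$, set
$$\Omega=\operatorname{var}\begin{pmatrix}\xi_\delta/\sqrt V\\ \xi_\gamma\end{pmatrix}=\begin{pmatrix}1&u'\\u&\Sigma\end{pmatrix},\qquad \rho_S=(u_S'\Sigma_{SS}^{-1}u_S)^{1/2},\qquad\rho_\emptyset=0 .$$

To let the interactions vary with $n$, we sample from distributions $P_n\to P$. The mode of convergence is defined in Appendix A and imposes no rate. The *relative risk* of an estimator $\tilde\delta$ along such a sequence is
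$$\lim_{C\to\infty}\limsup_{n\to\infty}E_{P_n}\min\left[\frac{n\{\tilde\delta-\delta(P_n)\}^2}{V},\,C\right].$$
We call $\tilde\delta$ *$\epsilon$-safe at $P$* if this quantity is at most $1+\epsilon$ for every sequence $P_n\to P$. For $\mathcal B\subset\mathbb R^J$, its *gain on $\mathcal B$* at $P$ is one minus the supremum of the relative risk over those sequences for which $\operatorname{dist}\{\sqrt n\gamma(P_n),\mathcal B\}\to0$.

### 2.2 The GC-BR Method

The method uses the normal mean problem of Bickel (1983). For $N\sim N(0,1)$ and a function $d$, let $r_d(\eta)=E\{d(\eta+N)-\eta\}^2$, and define
$$G(\epsilon)=\max\{1-r_d(0):\ \sup\nolimits_\eta r_d(\eta)\le1+\epsilon\}.\tag{1}$$
The maximum is attained by an essentially unique nondecreasing function $d_\epsilon$ (Lemma 2). We set $d_\infty=0$, $G(\infty)=1$ and $\epsilon/0=\infty$.

Set aside two pilot samples, each of size $k_n$, where $k_n\to\infty$ and $k_n/n\to0$. On the first, estimate $m_0$ and $m_1$ consistently. No convergence rate is needed, and Lemma 1 gives a learner that always suffices. Let $\hat Y_a$ be $Y_a$ with $\hat m_a$ in place of $m_a$.

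On the main sample, which consists of the remaining $n-2k_n$ subjects, solve
$$\sum Z_i(\hat Y_{ai}-\mu_a)=0,\qquad\sum Z_iD_i\{\hat Y_{0i}-h(D_i'\beta_1)\}=0,$$
$$\sum(1-Z_i)D_i\{Y_i-h(D_i'\beta_0)\}=0 .$$
This gives $\hat\delta$ and $\hat\gamma$. Because $D$ contains an intercept, $\hat\mu_0$ is the g-computation average of $h(D_i'\hat\beta_1)$ over trial subjects.

Solve the same equations on the second pilot to obtain $\check\gamma$ and plug-in estimates $\hat V$ and $\hat\Omega$. Select
$$\hat{\mathcal N}=\{j:|\check\gamma_j|\le k_n^{-1/4}\}.$$
The GC-BR estimator is
$$\hat\delta^{\rm BR}=\hat\delta-(\hat V/n)^{1/2}\,\hat\psi(\sqrt n\hat\gamma),$$
where $\hat\psi$ is given by one of two rules.

**Rule I (null interactions).** With $S=\hat{\mathcal N}$ and $\hat\rho$ the plug-in estimate of $\rho_S$, let
$$\hat\psi(x)=\hat\rho\,[\,y(x)-d_{\epsilon/\hat\rho^2}\{y(x)\}],\qquad y(x)=\hat u_S'\hat\Sigma_{SS}^{-1}x_S/\hat\rho .$$
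If $\hat\rho=0$, let $\hat\psi=0$.

**Rule II (small interactions).** Choose margins $c_j\ge0$ and a family $\mathcal S$ of nonempty subsets of $\{1,\dots,J\}$. For $\mathcal M\subset\{1,\dots,J\}$, let
$$\mathcal B_{\mathcal M}=\bigcup_{S\in\mathcal S,\ S\subset\mathcal M}\{b\in\mathbb R^J:|b_j|\le c_j\text{ for all }j\in S\},$$
and write $\mathcal B=\mathcal B_{\{1,\dots,J\}}$. For example, if $\mathcal S$ consists of all sets of size $k$, then $\sqrt n\gamma\in\mathcal B$ says that at least $k$ interactions are small and puts no restriction on the others. Define
$$R(\psi,b;\Omega)=E\{T-\psi(b+W)\}^2,\qquad (T,W')'\sim N(0,\Omega).$$
Let $\Psi$ be the class of 1-Lipschitz functions bounded by 1; any other fixed bounds would also serve. Take $\hat\psi\in\Psi$ to solve the convex program
$$\text{minimize }\sup_{b\in\mathcal B_{\hat{\mathcal N}}}R(\psi,b;\hat\Omega)\quad\text{subject to}\quad\sup_{b\in\mathbb R^J}R(\psi,b;\hat\Omega)\le1+\epsilon .\tag{2}$$
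A solution exists by the Arzelà–Ascoli theorem. If $\mathcal B_{\hat{\mathcal N}}$ is empty, let $\hat\psi=0$.

### 2.3 Asymptotic Theory

In the results below, $P$ is any distribution satisfying the regularity conditions of Appendix A. The working model may be wrong.

**Proposition 1.** *Use Rule I with $0<\epsilon\le\infty$. Let $\rho=\rho_{\mathcal N}$ and $\mathcal H=\{b:b_{\mathcal N}=0\}$.*

*(a) If $P_n\to P$ and $\sqrt n\gamma_{\mathcal N}(P_n)\to0$, in particular if $P_n=P$, then*
$$\sqrt{n/V}\,\{\hat\delta^{\rm BR}-\delta(P_n)\}\ \rightsquigarrow\ \sqrt{1-\rho^2}\,N_1+\rho\,d_{\epsilon/\rho^2}(N_2),$$
*where $N_1,N_2$ are independent standard normal variables. The gain on $\mathcal H$ is therefore $\rho^2G(\epsilon/\rho^2)$, which is positive whenever $\rho>0$.*

*(b) The estimator $\hat\delta^{\rm BR}$ is $\epsilon$-safe at $P$.*

*(c) If $\epsilon<\infty$, no estimator that is $\epsilon$-safe at $P$ has a larger gain on $\mathcal H$, even if it is constructed with knowledge of $\mathcal N$.*

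Thus adaptation to all $2^J$ patterns costs nothing when the non-null interactions stay away from zero. The next result evaluates the optimal gain for a small tolerance. Define
$$\Gamma(\epsilon)=\frac1\pi\sqrt{2\epsilon\log(1/\epsilon)} .$$

**Proposition 2.** *As $\epsilon\to0$, $G(\epsilon)\sim\Gamma(\epsilon)$. Hence, if $\rho>0$, the optimal gain in Proposition 1 is asymptotic to $\rho\,\Gamma(\epsilon)$.*

We now require a gain whenever some set of interactions in $\mathcal S$ is small, however the other interactions behave. Call $S\in\mathcal S$ *active* if $S\subset\mathcal N$. If no set is active, $\sqrt n\gamma(P_n)$ cannot approach $\mathcal B$. Define
$$\ell=\sup_{b\in\mathbb R^J}\operatorname{Leb}\{s\in\mathbb R:\ b+su\in\mathcal B_{\mathcal N}\},$$
where Leb denotes Lebesgue measure.

**Proposition 3.** *Use Rule II with $0<\epsilon<\infty$. Then $\hat\delta^{\rm BR}$ is $\epsilon$-safe at $P$. Suppose some set is active. Let $t(\epsilon)$ be the gain of $\hat\delta^{\rm BR}$ on $\mathcal B$, and let $t^*(\epsilon)$ be the supremum of that gain over all estimators that are $\epsilon$-safe at $P$.*

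*(a) If $u_S=0$ for some active $S$, then $t^*(\epsilon)=0$. Otherwise $t(\epsilon)>0$ for every $\epsilon>0$.*

*(b) If all margins are positive and $u_S\ne0$ for every active $S$, then, as $\epsilon\to0$,*
$$t(\epsilon)\sim t^*(\epsilon)\sim 4\sqrt\epsilon/\ell .$$

*(c) If all margins are zero and the active sets are singletons $\{j\}$ with $u_j\neq0$, then, as $\epsilon\to0$,*
$$t(\epsilon)\sim t^*(\epsilon)\sim\Gamma(\epsilon)\Big/\sum_{\{j\}\text{ active}}\rho_{\{j\}}^{-1}.$$

Parts (a) and (b) address the second open question of Zhang, Han and Zhang (2026): exact zeros are not needed for a gain. Part (c) is a uniform version of their condition that at least one interaction be null. Propositions 1–3 and their proofs apply unchanged to any fixed nonsingular linear recoding of $\gamma$, such as the stratum-specific differences for a categorical covariate.

### 2.4 Connections with Other GC Methods

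Let $V_{\rm VS}$ and $V_{\rm RCT}$ be the asymptotic variances of the GC-VS and GC-RCT estimators of $\delta$. Both methods fit the experimental arm by maximum likelihood. For the control arm, GC-RCT fits the trial controls alone. GC-VS is asymptotically equivalent to the joint fit of all controls with $\gamma_{\mathcal N}$ fixed at zero.

**Proposition 4.** *Suppose also that the conditions of Proposition 1 of Zhang, Han and Zhang (2026) hold.*

*(a) We have $V\le V_{\rm RCT}$ and $V(1-\rho_{\mathcal N}^2)\le V_{\rm VS}$. Thus Rule I with $\epsilon=\infty$ is at least as efficient as both methods.*

*(b) If GC-VS and GC-RCT have different influence functions at $P$, then GC-VS is not $\epsilon$-safe at $P$ for any finite $\epsilon$.*

*(c) The ratio $V_{\rm VS}/V_{\rm RCT}$ is unbounded. This is so even for a binary outcome with a logistic working model, $\tau=p=1/2$, $\gamma=0$, identical conditional outcome distributions in the two sources, and a covariate density ratio between $1/3$ and $3$.*

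Part (c) answers their first open question in the negative.

### 2.5 Additional Comparative Remarks

The variance $V(1-\rho_{\mathcal N}^2)$ at $\epsilon=\infty$ is the data fusion bound of Hu et al. (2022), specialized to this design. They also attain their bound without knowing the pattern, so that endpoint is not new. The reduction to problem (1) for a known submodel follows Bickel (1984). Proposition 1 adds simultaneous optimality over all patterns, in a nonparametric model, with protection at every rate of drift.

Bickel (1983) examined both ends of the curve $G$, but we are not aware of an earlier exact equivalent at $\epsilon=0$, or of results like Proposition 3. Chakraborty and Maity (2026) study the cost of adapting to unknown biases in several sources in terms of minimax rates.

Several ideas in our proofs are classical. The differential inequality in Lemma 5(a) follows Hodges and Lehmann (1951). Lattice priors for a problem equivalent to (1) were proposed by Mallows (1978). Pairing the Fejér kernel with Poisson summation is standard in extremal Fourier analysis (Vaaler, 1985). The square-root law in Proposition 3(b) parallels the weak-coupling formula for one-dimensional Schrödinger operators (Simon, 1976).

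## 3 Numerical Illustration

The limited translation rule $d(y)=\operatorname{sign}(y)(|y|-\sqrt\epsilon)_+$ of Efron and Morris (1971) has maximum risk $1+\epsilon$. With $\phi$ and $\Phi$ the standard normal density and distribution function, it gives
$$G(\epsilon)\ge1-2\{(1+\epsilon)\Phi(-\sqrt\epsilon)-\sqrt\epsilon\,\phi(\sqrt\epsilon)\}>0.\tag{3}$$

Consider a mean difference under a correct homoscedastic linear model with a constant treatment effect. Suppose $\tau=p=1/2$, $\gamma=0$, and the covariates have the same distribution in both sources. Then $\rho^2=1/3$, so an oracle reduces the variance by 33.3%. Proposition 1 and (3) give the following guarantees.

| Tolerance $\epsilon$ | Largest increase in risk | Reduction in risk at $\gamma=0$ |
|---|---|---|
| 1/48 | 2.1% | at least 11.3% |
| 1/12 | 8.3% | at least 19.3% |
| 1/3 | 33.3% | at least 28.3% |

Next, let $\gamma$ consist of $J$ stratum-specific differences, with $\gamma(P)=0$ and a common value $L$ of $2c_j/|u_j|$. Require a gain whenever at least $k$ differences are small. Along a line in direction $u$, each difference is small on an interval of length $L$. Almost every coset of $L\mathbb Z$ meets each such interval once, so at most $\lfloor J/k\rfloor$ of its points lie in $k$ intervals. Stacking the intervals in disjoint groups of $k$ attains this bound. Hence $\ell=L\lfloor J/k\rfloor$.

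By Proposition 3(b), not knowing which strata are similar divides the gain by $\lfloor J/k\rfloor$ as $\epsilon\to0$. There is no first-order loss exactly when the similar strata form a strict majority.

## 4 Discussion

Model-robust borrowing can be combined with a prespecified bound on worst-case risk, and GC-BR does so optimally at every null pattern. Under the conditions of Proposition 3, a small tolerance $\epsilon$ buys a gain of order at least $\sqrt\epsilon$, even when no interaction is exactly zero.

These results have limitations. They concern asymptotic mean squared error with $J$ fixed, and they do not provide shorter uniformly valid confidence intervals. For finite $\epsilon$, the limit in Proposition 1(a) is generally not normal, and GC-VS may have smaller risk at an exact null pattern. The constants in Propositions 2 and 3 are limits as $\epsilon\to0$. The logarithmic factor emerges slowly, so (3) is more informative at ordinary tolerances. Finally, the pilot samples are asymptotically free but may be costly in a small trial, and we have not studied finite-sample performance by simulation.

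## Appendix A: Proofs

We assume that $h$ is continuously differentiable with $\dot h>0$. We assume that $P$ obeys the design with $0<\tau<1$, that $\beta_0$ and $\beta_1$ exist, and that $g$ is continuously differentiable near $\mu_0$ and $\mu_1$. We require $V>0$ and nonsingularity of $H_0$, $H_1$ and $\Omega$. Finally, for every $r<\infty$ the function
$$F_r=\|D\|^2\Big[1+Y^2+Z\{m_0(X)^2+m_1(X)^2\}+\sup_{\|\beta\|\le r}\{h(D'\beta)^2+\dot h(D'\beta)\}\Big]$$
must be $P$-integrable. Here $m_0,m_1$ are fixed versions of the regression functions under $P$.

We write $P_n\to P$ if each $P_n$ obeys the design and $\int F_r\,d|P_n-P|\to0$ for every $r$. Each $F_r$ is then uniformly integrable along the sequence. Put $b_n=\sqrt n\gamma(P_n)$.

The entries of $\hat\Omega$ are rounded to multiples of $1/n$, so the choice of $\hat\psi$ raises no measurability issue. If an estimate does not exist, or $\hat\Omega$ is not positive definite, the estimator is defined arbitrarily. This event has probability tending to zero. The regression learner is required to satisfy, whenever $P_n\to P$,
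$$\int Z\|D\|^2(\hat m_a-m_a)^2\,dP_n=o_p(1),\qquad a=0,1.\tag{A.1}$$

### Preliminary Lemmas

**Lemma 1.** *(a) There is a learner that satisfies (A.1) for all $P$ and all $P_n\to P$.*

*(b) Under (A.1), $(\hat V,\hat\Omega)\to(V,\Omega)$ in probability. Conditionally on the pilots, in probability,*
$$(T_n,W_n)=\big(\sqrt{n/V}\{\hat\delta-\delta(P_n)\},\ \sqrt n\hat\gamma-b_n\big)\rightsquigarrow N(0,\Omega).$$
*For each fixed $C$, with probability tending to one, $\{j:|b_{nj}|\le C\}\subset\hat{\mathcal N}\subset\mathcal N$.*

*Proof.* (a) Let $f_1,f_2,\dots$ be continuous, compactly supported functions of $X$ that are dense in $L_2$ of every finite Borel measure. The loss $ZI(A=a)\|D\|^2(f_i^2-2Yf_i)$ has second moment at most $C_i(1+E_{P_n}Y^2)$, for a known constant $C_i$. Let $\hat m_a$ minimize its pilot average over $i\le i_n$, where $i_n\to\infty$ and $\sum_{i\le i_n}C_i=o(k_n)$.

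Write $\|f\|_n^2=E_{P_n}\{ZI(A=a)\|D\|^2f^2\}$, and let $m_{a,n}$ be the regression function under $P_n$. Chebyshev's inequality and a union bound give, for each fixed $i$,
$$\|\hat m_a-m_{a,n}\|_n^2\le\|f_i-m_{a,n}\|_n^2+o_p(1).$$

The residual $e=ZI(A=a)\|D\|(Y-m_a)$ has conditional mean zero given $(Z,X,A)$ under $P$. Its conditional mean under $P_n$ therefore has $L_1(P_n)$ norm at most $\int|e|\,d|P_n-P|\to0$. The squares of these conditional means are uniformly integrable, so $\|m_{a,n}-m_a\|_n\to0$. Finally, $\lim_n\|f_i-m_a\|_n$ can be made arbitrarily small by the choice of $i$. By the design, this proves (A.1).

(b) Replacing $\hat m_a$ by $m_a$ changes the trial estimating functions by components of $Z\{1-I(A=a)/p_a\}(\hat m_a-m_a)D$. Given the first pilot, this vector has mean zero by the design and second moment $o_p(1)$ by (A.1). It is negligible in both the normalized sums and the sample covariances.

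After this replacement the estimating functions do not depend on $n$. By the design, their population roots under $P_n$ are $\mu_a(P_n)$ and $\beta_z(P_n)$. On bounded parameter sets they are continuously differentiable, and their squares and derivatives are dominated by a multiple of some $F_r$. This gives uniform convergence of their moments, a uniform law of large numbers, and the Lindeberg condition.

The equations for $\beta_z$ are gradients of concave functions with nonsingular limiting Hessians. Hence the population roots exist for large $n$, the sample roots exist with probability tending to one, and both converge to $\beta_z(P)$. Taylor expansion about the population roots gives the normal limit.

On the second pilot, the same argument gives consistency of $(\hat V,\hat\Omega)$ and $\check\gamma-\gamma(P_n)=O_p(k_n^{-1/2})$. The inclusions follow. ∎

**Lemma 2.** *For $0<\epsilon<\infty$, problem (1) has an almost everywhere unique solution $d_\epsilon$. It can be taken nondecreasing, with $|d_\epsilon(y)-y|\le\{2(1+\epsilon)\}^{1/2}$. The function $G$ is continuous on $(0,\infty)$. If $\epsilon'\to\epsilon$, then $d_{\epsilon'}\to d_\epsilon$ at the continuity points of $d_\epsilon$.*

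*Proof.* For a normal mean under squared error loss, every rule is matched or improved at all $\eta$ by a nonrandomized nondecreasing rule (Brown, Cohen and Strawderman, 1976). For such a rule, $r_d(\eta)\ge\{d(\eta)-\eta\}^2/2$, which gives the bound. Helly's selection theorem and dominated convergence give existence. Strict convexity of $d\mapsto r_d(0)$ gives uniqueness.

Convexity of the risk makes $G$ concave, hence continuous. Every Helly limit of $d_{\epsilon'}$ is then feasible and optimal at $\epsilon$, so it equals $d_\epsilon$ almost everywhere. ∎

**Lemma 3.** *Let $\epsilon<\infty$ and $P_n\to P$. For either rule and every $C$,*
$$E\big(\min[n\{\hat\delta^{\rm BR}-\delta(P_n)\}^2/V,\,C]\ \big|\ \text{pilots}\big)\le R(\hat\psi,b_n;\hat\Omega)+o_p(1).$$

*Proof.* There are pilot events, with probabilities tending to one, on which the convergences in Lemma 1(b) hold uniformly. It suffices to consider an arbitrary sequence of pilot outcomes in these events, and we pass to subsequences as needed. The normalized error is $T_n-(\hat V/V)^{1/2}\psi_n(W_n)$, where $\psi_n=\hat\psi(b_n+\cdot)$.

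Under Rule II, a subsequence of $\psi_n$ converges locally uniformly. Under Rule I, Lemma 2 gives $|\psi_n|\le\{2(1+\epsilon)\}^{1/2}$. Also $\psi_n(x)=\hat\rho\,a_n'x-\tilde d_n(a_n'x)$, with $\tilde d_n$ nondecreasing and $a_n'\hat\Sigma a_n=1$. Along a subsequence, $\hat\rho$ converges, $a_n$ has a nonzero limit, and Helly's theorem applies to $\tilde d_n$.

In both cases there is a bounded $\psi_\infty$ such that $\psi_n(x_n)\to\psi_\infty(x)$ whenever $x_n\to x$, for Lebesgue-almost every $x$. Apply the extended continuous mapping theorem to $(T_n,W_n)$ and to a normal vector with covariance $\hat\Omega$. The conditional expectation tends to $E\min[\{T-\psi_\infty(W)\}^2,C]$. By uniform integrability, $R(\hat\psi,b_n;\hat\Omega)$ tends to $E\{T-\psi_\infty(W)\}^2$. ∎

For $\theta=(\theta_1,z')'\in\mathbb R^{1+J}$, define $b(\theta)=\theta_1u+(\Sigma-uu')^{1/2}z$.

**Lemma 4.** *Let $\epsilon<\infty$, and let $\mathcal C\subset\mathbb R^J$ be a nonempty set that restricts only coordinates in $\mathcal N$. Suppose $\tilde\delta$ is $\epsilon$-safe at $P$ and has gain at least $t$ on $\mathcal C$. Then some estimator of $\theta_1$ based on $U\sim N(\theta,I)$ has risk at most $1+\epsilon$ everywhere, and at most $1-t$ when $b(\theta)\in\mathcal C$.*

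*Proof.* Let $s$ have first component $s_1=\xi_\delta/\sqrt V$ and remaining components $(\Sigma-uu')^{-1/2}(\xi_\gamma-us_1)$. It has identity covariance and is fixed by the projection
$$f\mapsto f-E(f\mid Z,X,A)+E(f\mid Z,X)-Ef.$$
Truncate the components of $s$ at $\pm n^{1/4}$ and apply this projection, obtaining $s^{(n)}$. Then $s^{(n)}\to s$ in $L_2(P)$ and $\|s^{(n)}\|_\infty=O(n^{1/4})$.

For large $n$, the distributions $dP_{n,\theta}=(1+n^{-1/2}\theta's^{(n)})\,dP$ obey the design, and $P_{n,\theta}\to P$. Their sample log likelihood ratios are
$$n^{-1/2}\sum\theta's(O_i)-\|\theta\|^2/2+o_p(1).$$
Expanding the population estimating equations gives
$$\sqrt{n/V}\{\delta(P_{n,\theta})-\delta(P)\}\to\theta_1,\qquad\sqrt n\{\gamma(P_{n,\theta})-\gamma(P)\}\to E(\xi_\gamma s')\theta=b(\theta).$$

Safety makes $\sqrt{n/V}\{\tilde\delta-\delta(P)\}$ tight under $P$. Along a subsequence it converges jointly with the normalized score. By Le Cam's third lemma, it then converges under every $\theta$. By the asymptotic representation theorem (van der Vaart, 1998, Theorem 9.3), the limits are the laws of one randomized statistic of $U\sim N(\theta,I)$. The risk bounds pass to the limit for truncated loss, and then for squared loss by monotone convergence. Averaging over the randomization does not increase the risk. ∎

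**Lemma 5.** *Let $U\sim N(\theta,I)$ in any fixed dimension, with $\theta=(\theta_1,z')'$. Suppose the estimator $U_1-\psi(U)$ of $\theta_1$ has risk $1-\Delta(\theta)\le1+\epsilon$ for all $\theta$. Put $v(\theta)=E_\theta\psi^2$.*

*(a) For every $z$ and every bounded interval $\mathcal I$,*
$$\int_{\mathcal I}\{\Delta(\theta)+\epsilon+v(\theta)\}\,d\theta_1\le4\sqrt\epsilon+\epsilon|\mathcal I| .$$

*(b) Suppose $\Delta\ge t$ on $m$ distinct hyperplanes $\{\theta_1=\alpha_j'z\}$, and put $\rho_j=(1+\|\alpha_j\|^2)^{-1/2}$. Then*
$$t\sum_{j=1}^m\rho_j^{-1}\le\{1+o(1)\}\Gamma(\epsilon)\qquad(\epsilon\to0),$$
*where the $o(1)$ term does not depend on $\psi$. This includes dimension one, where $z$ is absent and $m=\rho_1=1$.*

*Proof.* (a) Let $\bar\psi(\theta)=E_\theta\psi$. Differentiating the normal density gives $\Delta=2\partial_1\bar\psi-v$. Since $v\ge\bar\psi^2$, we have $2\partial_1\bar\psi\ge\bar\psi^2-\epsilon$.

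If $\bar\psi>\sqrt\epsilon$ at some point, this inequality forces $\bar\psi$ to diverge at a finite larger value of $\theta_1$. If $\bar\psi<-\sqrt\epsilon$, it forces divergence at a finite smaller value. Thus $|\bar\psi|\le\sqrt\epsilon$. Integrating $\Delta+v=2\partial_1\bar\psi$ over $\mathcal I$ proves (a).

(b) We first bound the integral of the gain near the hyperplanes. We then use Fourier analysis to bound its values on them.

Fix $\zeta\in(0,1)$. Let $w(y)=\exp\{-y^2/(2L^2)\}$, and let $q$ be the $N(0,M^2I)$ density of $z$. Put $\nu_j=(1,-\alpha_j')'$ and $w_j(\theta)=q(z)w(\nu_j'\theta)$. Each $w_j$ is proportional to a centered normal density whose precision matrix $Q_j$ has norm at most $(\rho_jL)^{-2}+M^{-2}$. Choose $L$, and then $M$, so large that
$$C_j:=(I+Q_j)^{-1}\succeq(1-\zeta)I,\qquad\int q(z)\max_{y}\sum_jw(y-\alpha_j'z)\,dz\le1+\zeta .$$
The second requirement can be met because the $\alpha_j$ are distinct. Constants below may depend on these choices, but not on $\epsilon$ or $\psi$.

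Both $\Delta+\epsilon$ and $v$ are nonnegative. For fixed $z$, apply (a) to the superlevel intervals of $w(\cdot-\alpha_j'z)$. Apply it also to the convex hulls of the superlevel sets of $\sum_jw(\cdot-\alpha_j'z)$. At level $c\in(0,m)$, such a hull has length at most $2\max_j|\alpha_j'z|+2L\{2\log(m/c)\}^{1/2}$. Integrating over the levels and over $z$ gives
$$\int w_jv\,d\theta=O(\sqrt\epsilon),\qquad\sum_j\int w_j(\Delta+\epsilon)\,d\theta\le4(1+\zeta)\sqrt\epsilon+O(\epsilon).\tag{A.2}$$

Define
$$f_j(y)=w(y)\int q(z)\{\Delta(y+\alpha_j'z,z)+\epsilon\}\,dz .$$
This function is continuous, with $0\le f_j\le(1+\epsilon)w$ and $f_j(0)\ge t$. Let $\phi$ denote the standard normal density in the dimension of $\theta$, and put $\tilde w_j=w_j*\phi$. Completing the square gives
$$K_s(x):=\int w_j(\theta)e^{is\nu_j'\theta}\phi(x-\theta)\,d\theta=\tilde w_j(x)\exp\{is\nu_j'C_jx-s^2\nu_j'C_j\nu_j/2\}.$$
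The risk bound makes $v$ bounded, so Fubini's theorem applies. The Fourier transform of $f_j$ is therefore
$$\hat f_j(s)=\int w_j(\theta)e^{is\nu_j'\theta}(2\partial_1\bar\psi-v+\epsilon)\,d\theta=\int\{-2\psi\,\partial_1K_s+(\epsilon-\psi^2)K_s\}\,dx .$$
By (A.2), $\int\psi^2\tilde w_j=\int w_jv=O(\sqrt\epsilon)$. Also $|\partial_1K_s(x)|\le C(\|x\|+|s|)|K_s(x)|$. The Cauchy–Schwarz inequality now gives
$$|\hat f_j(s)|\le C\epsilon^{1/4}(1+|s|)\exp\{-(1-\zeta)s^2/(2\rho_j^2)\}.$$

Take $\omega^2=(1+\zeta)\log(1/\epsilon)/\{2(1-\zeta)\}$. Then
$$\sum_{l\ne0}|\hat f_j(l\rho_j\omega)|=O(\omega\epsilon^{1/2+\zeta/4})=o(\sqrt\epsilon).$$
Both $f_j$ and $\hat f_j$ decay at a Gaussian rate, so Poisson summation applies. Since $f_j\ge0$,
$$\frac{2\pi t}{\rho_j\omega}\le\frac{2\pi}{\rho_j\omega}\sum_{l\in\mathbb Z}f_j\Big(\frac{2\pi l}{\rho_j\omega}\Big)=\sum_{l\in\mathbb Z}\hat f_j(l\rho_j\omega)=\int w_j(\Delta+\epsilon)\,d\theta+o(\sqrt\epsilon).$$
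Sum over $j$ and use (A.2) to obtain
$$t\sum_j\rho_j^{-1}\le\{1+\zeta+o(1)\}\,2\omega\sqrt\epsilon/\pi.$$
Since $\zeta$ is arbitrary, (b) follows. ∎

### Proof of Proposition 1

**Part (a).** By Lemma 1, $\hat{\mathcal N}=\mathcal N$ with probability tending to one. Suppose $\rho>0$. Then $\{T_n,y(\sqrt n\hat\gamma)\}$ converges in distribution to $(\sqrt{1-\rho^2}N_1+\rho N_2,\,N_2)$. Lemma 2 and the extended continuous mapping theorem give the stated limit. For $\epsilon=\infty$ the limit is immediate.

Suppose $\rho=0$. Then $\hat\rho=o_p(1)$, and $y(\sqrt n\hat\gamma)$ is tight on the event that it is defined. The functions $d_{\epsilon'}$ are nondecreasing and satisfy $Ed_{\epsilon'}(N)^2\le1$. They are thus bounded on compact sets, uniformly in $\epsilon'$. Hence $\hat\psi(\sqrt n\hat\gamma)=o_p(1)$, as required.

The limit has second moment $1-\rho^2G(\epsilon/\rho^2)$. Positivity of the gain follows from (3).

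**Part (b).** Only finite $\epsilon$ needs proof. If $\hat\rho=0$, then $R(\hat\psi,b;\hat\Omega)=1$. Otherwise, under $N(0,\hat\Omega)$, the variable $y(W)$ is standard normal and independent of $T-\hat\rho y(W)$. Therefore, for every $b$,
$$R(\hat\psi,b;\hat\Omega)=1-\hat\rho^2+\hat\rho^2r_d\{y(b)\}\le1+\epsilon,\qquad d=d_{\epsilon/\hat\rho^2}.\tag{A.3}$$
This holds whichever set was selected. Lemma 3 and bounded convergence complete the proof.

**Part (c).** Let an $\epsilon$-safe estimator have gain $t$ on $\mathcal H$, and let $\tilde\theta$ be the estimator from Lemma 4. Write $b(\theta)_{\mathcal N}=M\theta$. Then $MM'=\Sigma_{\mathcal N\mathcal N}$ and $Me_1=u_{\mathcal N}$, where $e_1$ is the first coordinate vector. The projection of $e_1$ onto the row space of $M$ thus has norm $\rho$.

If $\rho=0$, the line $\mathbb Re_1$ lies in $\ker M$. The minimax risk on that line is 1, so $t\le0$.

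If $\rho>0$, write $e_1=\sqrt{1-\rho^2}\,v_1+\rho v_2$, with $v_1,v_2$ orthonormal and $v_1\in\ker M$. Take $\theta=cv_1+\eta v_2$, and give $c$ the prior $N(0,\kappa)$. The function $d(y)=\rho^{-1}E(\tilde\theta\mid v_2'U=y)$ does not depend on $\eta$. Conditioning on $v_2'U$ gives
$$E(\tilde\theta-\theta_1)^2=\rho^2r_d(\eta)+E\operatorname{var}\{\tilde\theta-\sqrt{1-\rho^2}\,c\mid v_2'U\}.$$
The last term is at least $(1-\rho^2)\operatorname{var}(c\mid U)\ge1-\rho^2-1/\kappa$. Hence
$$\sup_\eta r_d(\eta)\le1+\frac{\epsilon+1/\kappa}{\rho^2},\qquad 1-r_d(0)\ge\frac{t-1/\kappa}{\rho^2}.$$
It follows that $t-1/\kappa\le\rho^2G\{(\epsilon+1/\kappa)/\rho^2\}$. Let $\kappa\to\infty$ and use the continuity of $G$. ∎

### Proof of Proposition 2

Lemma 5(b) in dimension one gives $G(\epsilon)\le\{1+o(1)\}\Gamma(\epsilon)$. For the reverse inequality, fix $\zeta\in(0,1)$ and put
$$\omega^2=\tfrac12(1-\zeta)\log(1/\epsilon),\qquad\lambda=(1-\zeta)\sqrt\epsilon,$$
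$$\sigma(y)=\frac1\pi\int_{-\omega}^{\omega}\Big(1-\frac{|s|}\omega\Big)e^{s^2/2}\,\frac{\sin sy}{s}\,ds .$$
Normal smoothing cancels the factor $e^{s^2/2}$, so
$$E\dot\sigma(\eta+N)=\frac\omega\pi\Big\{\frac{\sin(\omega\eta/2)}{\omega\eta/2}\Big\}^2\ge0 .\tag{A.4}$$

Let $e(y)=\sigma(y)-\operatorname{sign}(y)$. By Dirichlet's integral, $e$ is $1/\pi$ times the sine transform over $\mathbb R$ of
$$\{(1-|s|/\omega)_+e^{s^2/2}-1\}/s.$$
For $\omega\ge1$, this function is bounded by an absolute constant on $[-1,1]$ and by $e^{\omega^2/2}/|s|$ elsewhere. Plancherel's theorem gives
$$\int e(y)^2\,dy\le C\exp(\omega^2)=C\epsilon^{-(1-\zeta)/2}.$$

Define
$$\chi=\lambda\sigma+\chi_1,\qquad\chi_1(y)=\frac{\lambda^2}{2\zeta}\int_0^ye(x)^2\,dx .$$
Then $\sup|\chi_1|=O(\epsilon^{(1+\zeta)/2})=o(\lambda)$. Apply $(a+b)^2\le a^2/(1-\zeta)+b^2/\zeta$ to $\chi=(\lambda\operatorname{sign}+\chi_1)+\lambda e$. For small $\epsilon$, this gives, almost everywhere,
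$$\chi(y)^2\le\frac{\lambda^2\{1+o(1)\}}{1-\zeta}+\frac{\lambda^2e(y)^2}{\zeta}\le\epsilon+2\dot\chi_1(y).$$
For $d(y)=y-\chi(y)$, normal integration by parts yields
$$1-r_d(\eta)=E(2\dot\chi-\chi^2)(\eta+N)\ge2\lambda E\dot\sigma(\eta+N)-\epsilon .$$
By (A.4), $d$ is feasible in (1), and
$$1-r_d(0)\ge2\lambda\omega/\pi-\epsilon=(1-\zeta)^{3/2}\Gamma(\epsilon)-\epsilon.\tag{A.5}$$
Since $\zeta$ is arbitrary, $G(\epsilon)\sim\Gamma(\epsilon)$. Finally, $\rho^2\Gamma(\epsilon/\rho^2)\sim\rho\Gamma(\epsilon)$. ∎

We record one more property of $\chi$. We have $\sup|\dot\sigma|\le\omega\exp(\omega^2/2)$. Using this Lipschitz bound for $e$ on each half-line gives $\sup|e|^3\le3\sup|\dot\sigma|\int e(y)^2dy$. Hence $\lambda\sup|\dot\sigma|\to0$ and $\lambda\sup|e|\to0$. Both the supremum norm and the Lipschitz constant of $\chi$ therefore tend to zero with $\epsilon$.

### Proof of Proposition 3

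Safety follows from the constraint in (2) and Lemma 3.

We next show that $t(\epsilon)\ge t$ whenever some $\psi\in\Psi$ satisfies
$$\sup_bR(\psi,b;\Omega)\le1+\epsilon,\qquad\sup_{b\in\mathcal B_{\mathcal N}}R(\psi,b;\Omega)\le1-t.\tag{A.6}$$
The risk is convex in $\psi$, equals 1 at $\psi=0$, and is continuous in $\Omega$ uniformly in $b$. For fixed $c\in(0,1)$, the rule $c\psi$ is therefore feasible in (2) with probability tending to one. By Lemma 1, $\hat{\mathcal N}\subset\mathcal N$ with probability tending to one. So the value of (2) is at most $1-ct+o_p(1)$.

If $\operatorname{dist}(b_n,\mathcal B)\to0$, the other inclusion in Lemma 1 gives $\operatorname{dist}(b_n,\mathcal B_{\hat{\mathcal N}})=o_p(1)$. The risks of rules in $\Psi$ are uniformly Lipschitz in $b$. Lemma 3 now gives $t(\epsilon)\ge ct$, and we let $c\to1$.

**Part (a).** If $u_S=0$ for an active $S$, the line $\mathbb Ru$ lies in $\mathcal B_{\mathcal N}$. For an $\epsilon$-safe estimator with gain $t$, Lemmas 4 and 5(a) give $t|\mathcal I|\le4\sqrt\epsilon$ for every bounded interval $\mathcal I$. Thus $t\le0$. The estimator $\hat\delta$ has gain zero, so $t^*(\epsilon)=0$.

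Otherwise, enlarge any zero margins to positive ones. The construction in part (b) satisfies (A.6) with $t>0$ for all small tolerances. It remains feasible for larger tolerances.

**Part (b).** Here $0<\ell<\infty$. For the upper bound, fix $0<\ell_0<\ell$. Choose a line in direction $u$ and a bounded parameter interval $\mathcal I$ on which that line lies in $\mathcal B_{\mathcal N}$ for a set of measure at least $\ell_0$. Changing $\theta_1$ with $z$ fixed moves $b(\theta)$ along such a line. Lemmas 4 and 5(a) give
$$t^*(\epsilon)\,\ell_0\le4\sqrt\epsilon+\epsilon|\mathcal I| .$$
Hence $\limsup t^*(\epsilon)/\sqrt\epsilon\le4/\ell$.

For the lower bound, we construct a bounded function that increases along $u$ throughout the target set, and then undo the effect of normal smoothing.

Fix $\zeta\in(0,1)$, and let $\mathcal A=\{j:u_j\ne0\}$. For $j\in\mathcal A$, put $s_j(x)=x_j/u_j$ and $l_j=(1+\zeta)c_j/|u_j|$. Define
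$$\mathcal O=\bigcup_{S\text{ active}}\{x:|s_j(x)|<l_j\text{ for all }j\in S\cap\mathcal A\}.$$
Coordinates outside $\mathcal A$ are constant along $u$ and may be set to zero when computing $\ell$. By scaling,
$$\sup_x\operatorname{Leb}\{r:x+ru\in\mathcal O\}=\ell_1:=(1+\zeta)\ell .$$

Write $x\sim y$ if, for every $j\in\mathcal A$, the numbers $s_j(x)$ and $s_j(y)$ agree after truncation to $[-l_j,l_j]$. Membership in $\mathcal O$ depends only on the equivalence class. Define
$$\sigma(x)=\sup_{y\sim x}\int_{-\infty}^01_{\mathcal O}(y+ru)\,dr-\frac{\ell_1}2 .$$
Then $|\sigma|\le\ell_1/2$. On each of the finitely many cells determined by the truncations, $\sigma$ is a supremum of continuous functions, so it is Borel measurable. We claim that
$$\sigma(x+su)-\sigma(x)\ge\int_0^s1_{\mathcal O}(x+ru)\,dr,\qquad s\ge0.\tag{A.7}$$

To see this, take $y\sim x$ and replace $y_j$ by $x_j$ whenever $s_j(x)\le-l_j$. This leaves the integral over $r\le0$ unchanged. For each $j\in\mathcal A$, either $s_j(y)=s_j(x)$ or both are now at least $l_j$. Hence $y+ru\sim x+ru$ for all $r\ge0$. Use $y+su$ in the definition of $\sigma(x+su)$ and take the supremum over $y$. This proves (A.7).

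Choose a Schwartz probability density $f$ whose Fourier transform has compact support, and which gives mass at least $1-\zeta$ to $\{y:|y_j|<\zeta c_j\text{ for all }j\}$. A rescaled and normalized square of a real band-limited Schwartz function will do. Let $f^\sharp$ have Fourier transform $\hat f(s)\exp(s'\Sigma s/2)$. It is a real Schwartz function with integral one.

The function $\sigma^\sharp=\sigma*f^\sharp$ is bounded and has bounded derivatives. Moreover, $E\sigma^\sharp(b+W)=(\sigma*f)(b)$. Writing $\partial_u=u'\nabla$, we obtain from (A.7) that
$$E\,\partial_u\sigma^\sharp(b+W)\ge(1_{\mathcal O}*f)(b)\ge(1-\zeta)1_{\mathcal B_{\mathcal N}}(b).\tag{A.8}$$

Put $\kappa(x)=\sum_{j\in\mathcal A}\{1+s_j(x)^2\}^{-1}$. There is a constant $C$ such that
$$(\sigma^\sharp)^2\le\ell_1^2/4+C\kappa .\tag{A.9}$$
Indeed, let $M=\min_{j\in\mathcal A}|s_j(x)|$. If $M\ge2\max_jl_j$, then $\sigma$ is constant on a ball about $x$ with radius proportional to $M$. The tails of $f^\sharp$ then give $|\sigma^\sharp(x)-\sigma(x)|=O(M^{-2})=O\{\kappa(x)\}$. For the remaining $x$, $\kappa$ is bounded away from zero and $\sigma^\sharp$ is bounded.

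With this $C$, take
$$\psi=\lambda\sigma^\sharp+C\lambda^2\sum_{j\in\mathcal A}\arctan s_j,\qquad\lambda=2(1-\zeta)\sqrt\epsilon/\ell_1 .$$
For small $\epsilon$ we have $\psi\in\Psi$, and (A.9) gives
$$\psi^2\le(1-\zeta)^2\epsilon+C\lambda^2\kappa+O(\lambda^3)\le\epsilon+C\lambda^2\kappa.$$
Also $\partial_u\psi=\lambda\partial_u\sigma^\sharp+C\lambda^2\kappa$. Normal integration by parts and (A.8) yield
$$1-R(\psi,b;\Omega)=E(2\partial_u\psi-\psi^2)(b+W)\ge2\lambda(1-\zeta)1_{\mathcal B_{\mathcal N}}(b)-\epsilon .$$
Thus (A.6) holds with
$$t=\frac{4(1-\zeta)^2\sqrt\epsilon}{(1+\zeta)\ell}-\epsilon.$$
Let $\epsilon\to0$ and then $\zeta\to0$.

**Part (c).** The equation $b(\theta)_j=0$ can be written as $\theta_1=\alpha_j'z$, with $\|\alpha_j\|^2=(\Sigma_{jj}-u_j^2)/u_j^2$. These hyperplanes are distinct, and
$$(1+\|\alpha_j\|^2)^{-1/2}=|u_j|/\Sigma_{jj}^{1/2}=\rho_{\{j\}}=:\rho_j.$$
Lemmas 4 and 5(b) give the upper bound on $t^*(\epsilon)$.

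For the lower bound, let $\chi^{(j)}$ be the function $\chi$ from the proof of Proposition 2 at tolerance $\epsilon/\rho_j^2$. Put
$$\psi_j(x)=\rho_j\chi^{(j)}\{\operatorname{sign}(u_j)x_j/\Sigma_{jj}^{1/2}\}.$$
For small $\epsilon$, each $\psi_j$ belongs to $\Psi$. By the calculation in (A.3), its risk is at most $1+\epsilon$ everywhere. By (A.5), its risk on $\{b_j=0\}$ is at most $1-\{(1-\zeta)^{3/2}-o(1)\}\rho_j\Gamma(\epsilon)$.

Average the $\psi_j$ with weights proportional to $1/\rho_j$. By convexity, the average satisfies (A.6) with
$$t=\{(1-\zeta)^{3/2}-o(1)\}\,\Gamma(\epsilon)\Big/\sum_j\rho_j^{-1}-\epsilon .$$
Let $\epsilon\to0$ and then $\zeta\to0$. ∎

### Proof of Proposition 4

**Part (a).** Zhang, Han and Zhang (2026, Section 2.3) show that GC-VS has the influence function of g-computation based on the maximum likelihood fit with $\gamma_{\mathcal N}=0$. Let $\vartheta$ collect the retained coefficients. Let $H$ be minus the derivative of the population score of the full control model. Comparing the linearized score equations for $\vartheta$ in the restricted and full fits gives
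$$\hat\vartheta^{\rm restricted}=\hat\vartheta^{\rm full}+H_{\vartheta\vartheta}^{-1}H_{\vartheta\mathcal N}\,\hat\gamma^{\rm full}_{\mathcal N}+o_p(n^{-1/2}).$$
The full fit yields GC-RCT. The influence functions therefore satisfy $\xi_{\rm VS}=\xi_{\rm RCT}-a'\xi_\gamma^{\rm full}$, for a vector $a$ supported on $\mathcal N$.

Because the working models contain intercepts, $\xi_{\rm RCT}$ is obtained from $\xi_\delta$ by replacing each $m_a$ in $Y_a$ by its limiting working fit. The same replacement turns $\xi_\gamma$ into $\xi_\gamma^{\rm full}$. Each replacement adds a term of the form $Z(A-p)f(X)$. Such terms are orthogonal to $\xi_\delta$ and $\xi_\gamma$, whose conditional means given $(Z,X,A)$ do not depend on $A$. Consequently $V_{\rm RCT}\ge V$, and
$$V_{\rm VS}\ge\operatorname{var}(\xi_\delta-a'\xi_\gamma)\ge V(1-\rho_{\mathcal N}^2).$$

**Part (b).** Here $a\neq0$. Consider the sequences $P_{n,\theta}$ of Lemma 4. By Le Cam's third lemma, the error of GC-VS, multiplied by $\sqrt n$, has a normal limit with mean $-a'b(\theta)$. This mean is unbounded in $\theta$.

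**Part (c).** Let $\delta=\mu_1-\mu_0$, $K>1$ and $q=K^{-2}$. Define two distributions of $(X,Y)$. Under $Q_1$, $X=1$ and $Y$ is Bernoulli$(q)$. Under $Q_0$, $(X,Y)$ equals $(0,0)$ with probability $1-q$, and equals each of $(K,1)$ and $(-K,1)$ with probability $q/2$.

Give both trial arms the distribution $\frac34Q_1+\frac14Q_0$, and give the external controls $\frac14Q_1+\frac34Q_0$. The covariate supports of $Q_0$ and $Q_1$ are disjoint. Hence the conditional outcome distributions agree across sources, and the covariate density ratio is $3$ or $1/3$.

Under both $Q_0$ and $Q_1$, $E\{D(Y-q)\}=0$. Every limiting logistic fit is therefore the constant $q$, and $\gamma=0$. With $\tau=p=1/2$, the influence functions are
$$\xi_{\rm RCT}=4Z(2A-1)(Y-q),\qquad\xi_{\rm VS}=\{4ZA-(1-A)w(X)\}(Y-q),$$
where $w(X)=E(D\mid Z=1)'[E\{(1-A)DD'\}]^{-1}D$.

Controls make up $3/4$ of the population and have distribution $\frac5{12}Q_1+\frac7{12}Q_0$. Among controls, $EX=5/12$ and $EX^2=1$, while $E(X\mid Z=1)=3/4$. It follows that $w(x)=4(33+16x)/119$. Hence $V_{\rm RCT}=8q(1-q)$ and
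$$V_{\rm VS}=q(1-q)\left[4+\frac{5\cdot49^2+7\{33^2+256(K^2-1)\}}{119^2}\right].$$
Therefore
$$\frac{V_{\rm VS}}{V_{\rm RCT}}=\frac{1330+32K^2}{2023}.$$
This ratio is about 2.24 at an event rate of 1%, and it tends to infinity with $K$. ∎
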